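# Pattern Recognition for Rearranged Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the dependence in a stationary ergodic sequence of examples can be ignored by learning algorithms designed for i.i.d. data. The answer rests on a structure theorem. A stationary ergodic process is an i.i.d. sequence reordered by a stationary random permutation of the integers if and only if its information rate can be made finite by changing an arbitrarily small fraction of its terms. These are also exactly the processes that can be approximated by Ryabko's conditionally i.i.d. model. No mixing is required. For example, an ergodic Gaussian process is a reordered i.i.d. sequence if and only if its spectral density is positive almost everywhere.

On these processes every consistent predictor that tolerates small perturbations of its sample remains consistent. This is false for every other ergodic process, unless the labels are pure noise. We also find the exact condition for the error on the next example, in the noise-free case.

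## 1 Introduction

The guarantees of pattern recognition theory are mostly proved for independent and identically distributed (i.i.d.) examples. The algorithms are nevertheless applied, unchanged, to text, speech and time series. Ryabko [20] proposed to explain this by finding a broad class of processes whose dependence any reasonable method may ignore. In his model the labels can depend on each other arbitrarily, and the objects are independent given the labels. A reasonable method is one with *tolerance to data*: its error changes little when the sample is permuted and a few examples are replaced.

The model covers hand-written letters whose shapes are drawn independently given the text. It does not cover joined handwriting, where the shape of a letter depends on where the previous stroke ended. Nor does it cover a Gaussian autoregression. In this work we determine, among all stationary ergodic processes, those whose dependence can be ignored.

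Call a process *rearrangeable* if it can be obtained from an i.i.d. sequence by moving each term a finite random distance, in a way that is stationary in time. No term is added, lost or altered. A long sample from such a process is an i.i.d. sample in a different order, apart from the vanishing fraction of terms that cross its ends.

Every ergodic process with countably many values is rearrangeable, since one can match the occurrences of each value in the two sequences. For continuous data no value is expected to occur twice, and the property looks exceptional. We show that it is common, and that the only obstruction is an infinite information rate which survives the change of a small fraction of terms (Theorem 1). The class contains all ergodic Markov chains with a transition density, and all ergodic processes observed through independent additive noise with a density. It even contains continuous-valued processes whose past determines their future.

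We then show that this is exactly the class on which tolerant predictors stay consistent in the off-line setting (Theorem 2). In the online setting the exact class is smaller: the next example must have a conditional density given the past (Theorem 3). The general theorems are illustrated first on classical processes and then on classical predictors.

Most earlier work on learning from dependent data assumes mixing and uses nearly independent blocks, as in [25]. Some assumption is needed, because no classification rule is consistent for all ergodic processes [18]. Under ergodicity alone, uniform convergence holds for a fixed Vapnik–Chervonenkis (VC) class [1]. Support vector machines are then consistent for some regularisation sequence that depends on the process, and a sequence is fixed in advance in [23] under a mixing rate. Specially designed rules achieve small time-averaged online loss much more generally [12]. Conditional densities given the past have been used as a sufficient condition for particular methods [9, 3]. Our conditions concern all tolerant predictors at once, and are also necessary.

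Closer to Theorem 1 are comparisons of finite unordered samples with i.i.d. ones. These exist for Markov chains with regular transition densities [2] and for independent, non-identically distributed examples [11]. In [10] a sequence with bounded conditional densities is embedded in a larger i.i.d. sample. Our construction builds on two known devices. One generates a process from Poisson points, as in Meyer's time-change theorem [17] and the soft local times of Popov and Teixeira [19]. The other is the translation-invariant "last in, first out" matching of [16, 14, 13]. We combine them into an exact stationary coupling, and apply it in a random order of the time indices which creates conditional densities where the natural order has none.

## 2 Definitions and General Results

An *example* $z=(x,y)$ consists of an object $x$ from a standard Borel space $\mathbf X$ and a label $y\in\{0,1\}$. The space $\mathbf Z$ of examples is $\mathbf X\times\{0,1\}$ or, in the *noise-free model*, the graph of a measurable function $\eta$. In Theorem 1 it can be any standard Borel space.

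Throughout, $Z=(Z_t)_{t\in\mathbb Z}$ is a stationary ergodic process with marginal distribution $P$. We write $[n]=\{1,\dots,n\}$ and $Z_1^n=(Z_1,\dots,Z_n)$.

The process $Z$ is **rearrangeable** if it can be defined on one probability space with an i.i.d. sequence $W=(W_t)_{t\in\mathbb Z}$ with marginal $P$ and a random bijection $\pi:\mathbb Z\to\mathbb Z$, so that
$$
Z_t=W_{\pi(t)}\ \text{ for all }t,\qquad (Z_t,W_t,\pi(t)-t)_{t\in\mathbb Z}\ \text{ is stationary}. \tag{1}
$$
It is **dominated** if the conditional distribution of $Z_0$ given $Z_{-1},Z_{-2},\dots$ is almost surely absolutely continuous with respect to $P$.

Let $D(V_1^n)$ be the relative entropy of the distribution of a random vector $V_1^n$ with respect to $P^n$. The *information rate* of a stationary process $V$ is $I(V)=\lim_n D(V_1^n)/n$. In particular, $I(Z)$ is the mutual information between $Z_0$ and its past. Let $d_n(Z,V)$ be the minimum of $\frac1n\sum_{t\le n}\mathbf P(Z_t\ne V_t)$ over couplings of $Z_1^n$ and $V_1^n$. Define
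$$
I_n(\varepsilon):=\inf\{D(V_1^n):d_n(Z,V)\le\varepsilon\},\qquad R(\varepsilon):=\liminf_{n\to\infty}\frac{I_n(\varepsilon)}n .
$$

For a finite measurable partition $\mathcal A$ of $\mathbf Z$, form $Z^{\mathcal A}$ by redrawing each $Z_t$, independently, from $P$ conditioned on the cell containing $Z_t$. With the cells taken as labels, $Z^{\mathcal A}$ is conditionally i.i.d. in the sense of [20].

**Theorem 1.** *The following are equivalent.*

*(i) $Z$ is rearrangeable.*

*(ii) $R(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*(iii) $\inf_{\mathcal A}\limsup_n d_n(Z,Z^{\mathcal A})=0$.*

*When they hold, the triple in (1) can be taken ergodic. They hold for every dominated process.*

The proofs for this section are in Appendix A.

A *predictor* $\Gamma$ is a sequence of measurable functions $\Gamma_n:\mathbf Z^n\times\mathbf X\to\{0,1\}$. Its error after training on $\mathbf z\in\mathbf Z^n$ is
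$$
\mathrm{err}_n(\Gamma,P,\mathbf z):=P\{(x,y):\Gamma_n(\mathbf z,x)\ne y\}.
$$
Let $g^*$ be a Bayes rule for $P$ and $L^*$ its error. The predictor is *consistent for $P$* if $\mathrm{err}_n(\Gamma,P,W_1^n)\to L^*$ in probability, and *strongly consistent* if the convergence is almost sure.

Call $\mathbf z'\in\mathbf Z^n$ a *$(\delta,r)$-perturbation* of $\mathbf z$ if there are a set $S\subset[n]$ with $|S|\ge(1-\delta)n$ and an injection $\sigma:S\to[n]$ such that
$$
z'_t=z_{\sigma(t)}\quad\text{and}\quad|\sigma(t)-t|\le r\qquad(t\in S).
$$
Let $\Delta_n(\delta,r)$ be the supremum of $|\mathrm{err}_n(\Gamma,P,\mathbf z')-\mathrm{err}_n(\Gamma,P,W_1^n)|$ over all $(\delta,r)$-perturbations $\mathbf z'$ of $W_1^n$. It is universally measurable.

The predictor is **tolerant** for $P$ if for every $\varepsilon>0$ there is $\delta>0$ such that $\mathbf P(\Delta_n(\delta,r)>\varepsilon)\to0$ for every $r$. It is *strongly tolerant* if instead $\limsup_n\Delta_n(\delta,r)\le\varepsilon$ almost surely. Like consistency, these properties refer only to i.i.d. data. Compared with [20], we require tolerance to more replacements ($\delta n$ instead of $\sqrt{n\log n}$), but only to local permutations.

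For the converse statements, call $\tilde\Gamma$ an *invisible modification* of $\Gamma$ if the following holds for every distribution $Q$ on $\mathbf Z$. There is $\delta>0$ such that, for every $r$, almost surely
$$
\sup_{\mathbf z'}|\mathrm{err}_n(\tilde\Gamma,Q,\mathbf z')-\mathrm{err}_n(\Gamma,Q,\mathbf z')|\to0,
$$
where $\mathbf z'$ ranges over the $(\delta,r)$-perturbations of an i.i.d. sample from $Q$. The two predictors are then (strongly) consistent, and (strongly) tolerant, for exactly the same distributions.

**Theorem 2.** *(a) Let $Z$ be rearrangeable, with an ergodic triple (1). If $\Gamma$ is tolerant for $P$, then*
$$
\mathrm{err}_n(\Gamma,P,Z_1^n)-\mathrm{err}_n(\Gamma,P,W_1^n)\to0
$$
*in probability. If $\Gamma$ is strongly tolerant, the convergence is almost sure.*

*(b) If $Z$ is not rearrangeable, then every predictor has an invisible modification $\tilde\Gamma$ with*
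$$
\liminf_n\mathbf P\big(\mathrm{err}_n(\tilde\Gamma,P,Z_1^n)=1-L^*\big)>0 .
$$

Applying (b) to any consistent and tolerant predictor, for instance $g^*$, gives the following.

**Corollary 1.** *Let $L^*<1/2$. All predictors that are consistent and tolerant for $P$ remain consistent when trained on $Z$ if and only if $Z$ is rearrangeable.*

So far the predictor has been tested on a fresh example. In the online setting it is tested on $Z_{n+1}=(X_{n+1},Y_{n+1})$, which depends on the training sample.

**Theorem 3.** *Consider the noise-free model.*

*(a) If $Z$ is dominated, then $\mathbf P(\Gamma_n(Z_1^n,X_{n+1})\ne Y_{n+1})\to0$ for every $\Gamma$ that is consistent and tolerant for $P$.*

*(b) If $Z$ is not dominated, then every predictor has an invisible modification for which this probability has a positive lower limit.*

## 3 Application to classical processes

The conditions of Section 2 can be decided for the standard models of dependence.

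**Theorem 4.** *All processes below are stationary and ergodic.*

*(a) A process of examples $(X_t,Y_t)$ is rearrangeable if and only if the process of objects $(X_t)$ is.*

*(b) A Markov chain is rearrangeable if and only if it is dominated, that is, has a transition density with respect to $P$.*

*(c) Let $(S_t)$ be any hidden process. Given $(S_t)$, let the $Z_t$ be independent with densities $q(\cdot\mid S_t)$ with respect to a fixed $\sigma$-finite measure. Then $Z$ is dominated.*

*(d) Let $Z$ be a real Gaussian process of positive variance, and let $\varphi$ be the density of the absolutely continuous part of its spectral measure. Then $Z$ is rearrangeable if and only if $\varphi>0$ almost everywhere. It is dominated if and only if $\int\log\varphi>-\infty$.*

The proof is in Appendix B. By (a), the labels may be noisy and may depend on the whole history. Part (c) includes noisy observations of an irrational rotation, which are not even weakly mixing.

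Part (d) separates the two settings. The process with $\varphi(\theta)\propto e^{-1/|\theta|}$ is determined by its past, and yet it is a reordered i.i.d. sequence. On the other hand, a process with $\varphi\propto\mathbf 1_{[-1,1]}$ is not rearrangeable, although its correlations tend to zero and all its finite-dimensional distributions have densities.

## 4 Application to classical predictors

The usual rules are tolerant with the parameters used for i.i.d. data. They therefore need no information about the dependence.

**Theorem 5.** *The following predictors are strongly consistent and strongly tolerant for $P$.*

*(a) The majority vote in cubic cells of side $h_n$ in $\mathbb R^d$, where $h_n\to0$ and $nh_n^d\to\infty$.*

*(b) The $k_n$-nearest neighbour rule in $\mathbb R^d$, where $k_n/\log n\to\infty$ and $k_n/n\to0$, if the objects have a density.*

*(c) Empirical risk minimisation over classes $\mathcal C_n$ of VC dimension $o(n)$ whose smallest errors tend to $L^*$ (under the usual measurability conventions).*

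*(d) The hinge-loss support vector machine with a continuous universal kernel on a compact metric space, with regularisation parameters $\lambda_n\to0$, $n\lambda_n\to\infty$.*

*Hence $\mathrm{err}_n(\Gamma,P,Z_1^n)\to L^*$ almost surely for each of them and every rearrangeable $Z$.*

The proof is in Appendix C. In (d), one regularisation sequence serves all rearrangeable processes, with no assumption of the mixing rates used for this purpose in [23].

## 5 Discussion

The first question is whether the smaller budget $\sqrt{n\log n}$ of [20] would suffice. No fixed $o(n)$ bound on the expected number of differing examples holds for all rearrangeable processes, because frequencies in binary ergodic processes can converge arbitrarily slowly [21, §III.1]. For a given dominated process, however, the construction gives a finite-sample bound.

**Remark 1.** *Let $Z$ be dominated, let $f_t$ be the conditional density of $Z_t$ given its past, and let $\xi_t$ be independent standard exponential variables, independent of $Z$. The permutation in (1) can be chosen so that*
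$$
\mathbf E\,\#\{t\in[n]:\pi(t)\notin[n]\}\le1+2\sqrt n+\int\mathbf E\max_{0\le m\le n}\sum_{t=1}^m\big(\xi_tf_t(z)-1\big)\,P(dz).
$$

*Proof.* We use Lemmas 3 and 4 of Appendix A with a single level, so that $a_t=\xi_tf_t(z)$. Since $\pi(t)<U_t<t$, we have to count the $t\in[n]$ with $\pi(t)\le0$.

Let $N(u)$ count the Poisson points in $(0,u]$. The number of points in $(0,n)$ matched to integers $\le0$ is $\max_{u\le n}(N(u)-\lfloor u\rfloor)$. Its mean is at most $1+2\sqrt n$ by Doob's inequality.

By (3), $\mathbf P(U_t<0)=\int\mathbf E\,\mathrm{Leb}\{u<0:\tau^z(u)=t\}\,P(dz)$. If $u<0$ and $\tau(u)=m\in[n]$, then $u\in F_1$ and $0\le g_1(u)-1<\sum_{t=1}^m(a_t-1)$. As $g_1$ preserves measure on $F_1$, summing over $t\in[n]$ gives the last term. ∎

Consider a Markov chain with transition density $k\in L^2(P^2)$, whose transition operator $K$ has norm $\rho<1$ on functions of mean zero. Write $k(\cdot,z)-1=v-Kv$ with $\|v\|_2\le\|k(\cdot,z)\|_2/(1-\rho)$. The sum in Remark 1 is then a martingale plus $v(Z_0)-v(Z_m)$, and Doob's inequality bounds the right-hand side by $C\sqrt n\,\|k\|_2/(1-\rho)$. For these chains, tolerance to all permutations and to $\sqrt{n\log n}$ replacements is thus enough.

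Another question is whether the order of time is essential. It is not, so images and other spatial data are covered too.

**Remark 2.** *Conditions (i) and (ii) of Theorem 1 are also equivalent for ergodic fields on $\mathbb Z^d$, with cubes in place of $[n]$.*

*Proof.* The proofs of (i)⇒(ii) and of Lemma 1 hold with cubes in place of intervals. Take an independent field $O$ of i.i.d. uniform variables. By Dye's theorem [7], the orbits of its shifts are the orbits of a single transformation. Thus $O$ determines, equivariantly, an ordering of $\mathbb Z^d$ isomorphic to $\mathbb Z$.

Add $O$ to every $\sigma$-algebra $\mathcal G_{j,t}$ of Appendix A, and read $s<t$ in this ordering. The chain rule holds in any order, so the proof of Lemma 2 applies given $O$. The shift of $(Z,\ell,O,\xi)$ to the successor of the origin has the same orbits as the ergodic $\mathbb Z^d$-action. It therefore preserves the measure and is ergodic. The proof of Lemma 4, applied along it, gives a rearrangement that does not depend on the choice of origin and is i.i.d. given $O$. ∎

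Two limitations should be noted. We assume stationarity, whereas [20] allows individual sequences of labels. Also, the predictor in Theorem 2(b) uses the order of the sample. If only permutation-invariant predictors are admitted, rearrangeability remains sufficient in Corollary 1, but we do not claim that it is necessary.

## Appendix A: proofs for Section 2

Identify $\mathbf Z$ with a Borel subset of $[0,1]$. We use the following standard facts [4].

- Relative entropy is convex and weakly lower semicontinuous, and obeys the chain rule. Along increasing $\sigma$-algebras it increases to its value on the $\sigma$-algebra they generate.
- $D$ is superadditive over disjoint sets of coordinates. Hence $I(V)=\sup_nD(V_1^n)/n$ for stationary $V$.
- $I$ is affine and lower semicontinuous, and equals the average of its values over the ergodic components.

We also use Marton's inequality [15]: $d_n(\mu,\nu)\le\sqrt{D(\mu\|\nu)/(2n)}$ for any product measure $\nu$.

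For given $r$, there are at most $(2r+2)^n$ pairs $(S,\sigma)$ as in the definition of a perturbation. Fix for each an extension $\bar\sigma$ of $\sigma$ to a permutation of $[n]$.

**Lemma 1.** *If $R(\varepsilon)<\infty$, there is a jointly stationary pair $(Z,V)$ with $\mathbf P(V_0\ne Z_0)\le\varepsilon$ and $I(V)<\infty$.*

*Proof.* For some $C$ and infinitely many $n$, there is $V_1^n$, defined together with $Z$, with $\sum_{t\le n}\mathbf P(V_t\ne Z_t)\le\varepsilon n$ and $D(V_1^n)\le Cn$. Extend $V$ outside $[n]$ by independent draws from $P$. Let $\nu_n$ be the average over $s\in[n]$ of the distributions of $(Z_{t+s},V_{t+s})_{t\in\mathbb Z}$.

Take a weak limit point of $\nu_n$. It is stationary, and its first component has the distribution of $Z$. It gives the open set $\{V_0\ne Z_0\}$ probability at most $\varepsilon$.

Fix $m$. The windows $s+[m]$, $s\in[n]$, split into $m$ families of disjoint windows. By convexity and superadditivity, $D(V_1^m)\le\frac1n\cdot m\cdot Cn$ under $\nu_n$. This passes to the limit, so $I(V)\le C$. ∎

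A *level sequence* is a sequence $\ell=(\ell_t)$ of positive integers such that $(Z,\ell)$ is stationary and ergodic. We shall reveal all of $\ell$, then the examples of level 1 from left to right, then those of level 2, and so on. Write $(i,s)\prec(j,t)$ if $i<j$, or if $i=j$ and $s<t$. Let $\mathcal G_{j,t}$ be generated by $\ell$ and by the variables that equal $Z_s$ when $(\ell_s,s)\prec(j,t)$ and a dummy symbol otherwise.

Call $\ell$ *admissible* if for each $j$ there is a $\mathcal G_{j,0}\otimes\mathcal B(\mathbf Z)$-measurable $f^j\ge0$ with
$$
\mathbf P(\ell_0=j,\ Z_0\in A\mid\mathcal G_{j,0})=\int_Af^j\,dP\quad\text{for all measurable }A. \tag{2}
$$
For a dominated process, $\ell\equiv1$ is admissible.

**Lemma 2.** *Under (ii) there is an admissible level sequence.*

*Proof.* Take $V^j$ from Lemma 1 with $\varepsilon=2^{-j}$, and make these processes conditionally independent given $Z$. The joint process is stationary. Put
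$$
\ell_t:=\min\{j\ge1:V^i_t=Z_t\text{ for all }i\ge j\}.
$$
Then $\mathbf P(\ell_0>j)\le2^{1-j}$. In almost every ergodic component of the joint process, $Z$ has its original distribution, $\mathbf E\ell_0<\infty$, and all $I(V^j)$ are finite. Pass to such a component. The entropy $H(\ell_0)$ is finite because the mean is.

Fix $j$. The expected relative entropy, with respect to $P^n$, of the conditional distribution of $(V^j)_1^n$ given $\ell_1^n$ is at most
$$
D\big((V^j)_1^n\big)+H(\ell_1^n)\le Cn,\qquad C:=I(V^j)+H(\ell_0).
$$
Given $\ell_1^n$, expand this relative entropy by the chain rule, ordering the indices $t\in[n]$ by $(\ell_t,t)$. All terms are non-negative, and we keep those with $\ell_t=j$. They involve only indices of level at most $j$, where $V^j=Z$.

Let $\mathcal G^m$ be defined as $\mathcal G_{j,0}$, but using only the levels and examples with indices in $[-m,m]$. Put
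$$
e_m:=\mathbf E\Big[\mathbf 1_{\ell_0=j}\,D\big(\mathbf P(Z_0\in\cdot\mid\mathcal G^m)\,\big\|\,P\big)\Big].
$$
By convexity and stationarity, each index $t$ with $m<t\le n-m$ contributes at least $e_m$ in expectation. So $(n-2m)e_m\le Cn$ for all $n$, and $e_m\le C$.

Now $e_m$ is the relative entropy, on $\mathcal G^m\otimes\mathcal B(\mathbf Z)$, of the distribution of $(\omega,Z_0(\omega))$ with respect to $\mathbf P\times P$, both restricted to $\{\ell_0=j\}$. Letting $m\to\infty$, the relative entropy on $\mathcal G_{j,0}\otimes\mathcal B(\mathbf Z)$ is finite. Hence there is a density, and it satisfies (2). ∎

Next we describe the "last in, first out" allocation. At each integer time $t$, a demand of size $a_t$ takes the rightmost unused part of $(-\infty,t)$. Formally, for non-integer $u$ put
$$
\tau(u):=\min\Big\{t\in\mathbb Z:\ t>u,\ \sum_{u<s\le t}a_s>t-u\Big\},\qquad\min\emptyset=\infty .
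$$
Let $F_t:=\{u<t:u\notin\mathbb Z,\ \tau(u)\ge t\}$ be the unused set, and for real $u<t$ let
$$
g_t(u):=t-u-\sum_{u<s<t}a_s .
$$
Both $F_t$ and $g_t$ are determined by $(a_s)_{s<t}$.

**Lemma 3.** *Let $(a_t)$ be non-negative, stationary and ergodic, with mean 1.*

*(a) The map $g_t$ sends $F_t$ injectively, preserving Lebesgue measure, onto an interval $(0,b_t)$ less a countable set, where $b_t\le\infty$. Moreover, $\tau(u)=t$ if and only if $u\in F_t$ and $g_t(u)<a_t$.*

*(b) Almost surely, $a_t\le b_t$ for all $t$, and $\tau(u)<\infty$ for almost all $u$.*

*Proof.* (a) The second assertion restates the definition of $\tau$. For an integer $k\in(u,t)$ we have $g_t(u)-g_t(k)=k-u-\sum_{u<s\le k}a_s$. So $u\in F_t$ if and only if $g_t(u)\ge g_t(k)$ for all such $k$.

Put $M_t=0$ and $M_k=\max_{k\le i<t}g_t(i)$ for integers $k<t$. On $(k,k+1)$ the function $g_t$ decreases with slope $-1$ from $g_t(k)$ to $g_t(k)-1\le M_{k+1}$. Thus it maps $F_t\cap(k,k+1)$ isometrically onto $[M_{k+1},M_k)$, possibly without the left endpoint. These intervals are disjoint, and the first assertion follows with $b_t=\sup_kM_k$.

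(b) Splitting $\tau^{-1}(0)$ over the unit intervals and using stationarity, we get
$$
\mathbf E\min(a_0,b_0)=\mathbf E\,\mathrm{Leb}\,\tau^{-1}(0)=\mathbf E\,\mathrm{Leb}\{u\in(0,1):\tau(u)<\infty\}.
$$
Suppose $\mathbf P(a_0>b_0)>0$. Then the left side is less than 1. By ergodicity there are arbitrarily large $t$ with $a_t>b_t$, and for such $t$ every non-integer $u<t$ has $\tau(u)\le t$. So the right side equals 1, a contradiction. Hence $a_0\le b_0$ almost surely, and both sides equal 1. ∎

**Lemma 4.** *If there is an admissible level sequence, then (1) holds with an ergodic triple.*

*Proof.* We give each example a position $U_t\in\mathbb R$ so that the points $(Z_t,U_t)$ form a Poisson process. Let $\xi_{j,t}$ be independent standard exponential variables, independent of $(Z,\ell)$. The process $(Z,\ell,\xi)$ is ergodic.

*Step 1: the positions.* Fix a level $j$ and write $\xi_t=\xi_{j,t}$. Let $f_t$ be $f^j$ shifted by $t$; we may take $f_t=0$ when $\ell_t\ne j$. Put $p_j(z)=\mathbf Ef_0(z)$. By (2), $\sum_jp_j=1$ $P$-almost everywhere. After a change on a null set, $f_t(z)=0$ unless $0<p_j(z)<\infty$.

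Let $\mathcal H_t$ be generated by $\mathcal G_{j,t}$ and the $\xi_{i,s}$ with $(i,s)\prec(j,t)$. These $\sigma$-algebras increase with $t$. Given $\mathcal H_t$, on $\{\ell_t=j\}$, the pair $(Z_t,\xi_t)$ has distribution $f_t(z)P(dz)\,e^{-v}dv$.

For each $z$ with $0<p_j(z)<\infty$, apply Lemma 3 to
$$
a_t^z:=\xi_tf_t(z)/p_j(z),
$$
obtaining $\tau^z,F^z_t,g^z_t,b^z_t$. These are jointly measurable in all their arguments. By Fubini's theorem, almost surely the conclusions of the lemma hold for $P$-almost all such $z$.

The objects $F^z_t,g^z_t,b^z_t$ are $\mathcal H_t$-measurable. Since $a^z_t\le b^z_t$ and $\xi_t$ is unbounded and independent of $\mathcal H_t$, we have $b^z_t=\infty$ almost surely on $\{f_t(z)>0\}$. There we can define, for almost all $v>0$,
$$
\psi_t(z,v):=\big(g^z_t|_{F^z_t}\big)^{-1}\big(vf_t(z)/p_j(z)\big).
$$
The function $\psi_t$ is $\mathcal H_t$-measurable. By Lemma 3(a), for any measurable $G\ge0$,
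$$
\begin{aligned}
f_t(z)\int_0^{\xi_t}G(\psi_t(z,v))\,dv&=p_j(z)\int_{\{\tau^z=t\}}G(u)\,du,\\
f_t(z)\int_0^{\infty}G(\psi_t(z,v))\,dv&\le p_j(z)\int_{\mathbb R}G(u)\,du .
\end{aligned}\tag{3}
$$
For $t$ with $\ell_t=j$ put $U_t:=\psi_t(Z_t,\xi_t)$. It is defined almost surely, in view of the conditional distribution of $(Z_t,\xi_t)$. Let $\Pi_j$ be the point process formed by these pairs $(Z_t,U_t)$.

*Step 2: the Poisson property.* Let $h\ge0$ be measurable on $\mathbf Z\times\mathbb R$, with $h(z,u)=0$ for $u$ outside a bounded interval. Put
$$
\Lambda:=\iint(1-e^{-h(z,u)})\,p_j(z)\,P(dz)\,du<\infty,
$$
$$
\Lambda_t(v):=\int_0^v\!\!\int\big(1-e^{-h(z,\psi_t(z,w))}\big)f_t(z)\,P(dz)\,dw .
$$
By (3) and Lemma 3(b), almost surely $\Lambda_t(v)\le\Lambda$ for all $v$, and $\sum_t\Lambda_t(\xi_t)=\Lambda$.

Let $J_t=\exp(\Lambda_t(\xi_t)-h(Z_t,U_t))$ if $\ell_t=j$, and $J_t=1$ otherwise. Then $J_t$ is $\mathcal H_{t+1}$-measurable. On $\{\ell_t=j\}$, integrating first over $z$,
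$$
\mathbf E(J_t\mid\mathcal H_t)=\int_0^\infty\big(1-\Lambda_t'(v)\big)e^{\Lambda_t(v)-v}\,dv=1-\lim_{v\to\infty}e^{\Lambda_t(v)-v}=1 .
$$
The processes $\Pi_1,\dots,\Pi_{j-1}$ are $\mathcal H_t$-measurable for every $t$. So $\prod_{|t|\le N}J_t$ has conditional expectation 1 given them. These products are bounded by $e^\Lambda$ and converge to $\exp(\Lambda-\int h\,d\Pi_j)$. Hence
$$
\mathbf E\big(e^{-\int h\,d\Pi_j}\,\big|\,\Pi_1,\dots,\Pi_{j-1}\big)=e^{-\Lambda}.
$$
This is the Laplace functional of a Poisson process. The $\Pi_j$ are therefore independent Poisson processes with intensities $p_j(z)P(dz)\,du$. Their superposition $\{(Z_t,U_t):t\in\mathbb Z\}$ is Poisson with intensity $P(dz)\,du$.

*Step 3: return to the integers.* By Step 2 the $U_t$ are distinct and form a Poisson process $\Phi$ of rate 1. Given the set $\Phi$, the examples attached to its points are i.i.d. with distribution $P$.

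Put an opening bracket at each integer and a closing bracket at each point of $\Phi$, and match the brackets in the usual way. A non-degenerate centred random walk is unbounded above and below, so every bracket is matched. Let $\pi(t)$ be the integer matched to $U_t$, and set $W_{\pi(t)}:=Z_t$.

The matching depends only on $\Phi$, so $W$ is i.i.d. with marginal $P$. Every step commutes with integer shifts. Thus the triple in (1) is a factor of $(Z,\ell,\xi)$, and is stationary and ergodic. ∎

*Proof of Theorem 1.* Lemmas 2 and 4 give (ii)⇒(i) and the two final assertions.

(i)⇒(ii). Choose $r$ with $\mathbf P(|\pi(0)|>r)\le\varepsilon/2$. Let $S$ be the set of $t\in[n]$ with $|\pi(t)-t|\le r$ and $\pi(t)\in[n]$. Put $\sigma=\pi|_S$ and $V_t=W_{\bar\sigma(t)}$. Then $V=Z$ on $S$, so $d_n(Z,V)\le\varepsilon/2+2r/n$. A union bound over the possible values of $\bar\sigma$ gives $\mathbf P(V_1^n\in B)\le(2r+2)^nP^n(B)$ for all $B$. Hence $R(\varepsilon)\le\log(2r+2)$.

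(iii)⇒(ii). The quantity $D((Z^{\mathcal A})_1^n)$ equals the relative entropy of the sequence of cells. It is at most $n$ times the entropy of $\mathcal A$ under $P$.

(ii)⇒(iii). Take $V$ from Lemma 1, and form $V^{\mathcal A}$ by redrawing from $P$ within the cells. Using the same draw whenever $V_t=Z_t$ shows that $d_n(Z^{\mathcal A},V^{\mathcal A})\le\varepsilon$. Given the cells, $V^{\mathcal A}$ has a product distribution. The chain rule and the inequalities of Marton and Jensen give
$$
d_n(V,V^{\mathcal A})^2\le\frac{D(V_1^n)-D((V^{\mathcal A})_1^n)}{2n}.
$$
Therefore $\limsup_nd_n(Z,Z^{\mathcal A})\le2\varepsilon+\sqrt{(I(V)-I(V^{\mathcal A}))/2}$. Exchanging the suprema over $n$ and $\mathcal A$ shows that $\sup_{\mathcal A}I(V^{\mathcal A})=I(V)<\infty$. As $\varepsilon$ is arbitrary, (iii) follows. ∎

For the two converse statements we need sets of typical samples. Let $A_1,A_2,\dots$ be a countable generating algebra of $\mathbf Z$. Let $\mathcal T_n$ be the set of samples in which the frequency of $A_i$ is within $1/k_n$ of $P(A_i)$ for all $i\le k_n$. By the ergodic theorem we can let $k_n\to\infty$ so slowly that $\mathbf P(Z_1^n\in\mathcal T_n)\to1$.

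If $Q\ne P$, then $|Q(A_i)-P(A_i)|>2\delta$ for some $i$ and some $\delta>0$. Almost surely, for large $n$, no $(\delta,r)$-perturbation of an i.i.d. sample from $Q$ lies in $\mathcal T_n$. So if a predictor is modified only on $\mathcal T_n$, invisibility needs checking only for $Q=P$.

*Proof of Theorem 2.* (a) Given $\varepsilon$, take $\delta$ from the definition of tolerance, and then $r$ with $\mathbf P(|\pi(0)|>r)<\delta$. By the ergodic theorem, almost surely $Z_1^n$ is a $(\delta,r)$-perturbation of $W_1^n$ for all large $n$. The two errors then differ by at most $\Delta_n(\delta,r)$.

(b) By Theorem 1, $R(2\delta)=\infty$ for some $\delta>0$. Choose $c_n\to\infty$ with $I_n(2\delta)>\log(1+e^{c_nn})$ for large $n$. Let $\mu$ be the distribution of $Z_1^n$, and let $\nu=e^{c_nn}P^n$. Call two points of $[0,1]^n$ related if they differ in at most $\delta n$ coordinates. This relation is closed. Write $B^\delta$ for the set of points related to a point of $B$.

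We use Strassen's theorem [24, Theorem 11] in the following form. If $\mu(B)\le\nu(B^\delta)+\delta$ for all closed $B$, then there is a measure on related pairs, of mass at least $1-\delta$, whose marginals are at most $\mu$ and $\nu$. (To reduce to equal masses, add to $\nu$ an atom of mass $\delta$ and to $\mu$ a balancing atom, both related to everything.)

If such a measure existed, we could complete it by pairing the rest of $\mu$ with independent draws from $P^n$. This would give $V_1^n$ with $d_n(Z,V)\le2\delta$ and density at most $1+e^{c_nn}$, contradicting the choice of $c_n$. Hence there are closed sets $B_n$ with
$$
\mathbf P(Z_1^n\in B_n)>\delta,\qquad P^n(B_n^\delta)<e^{-c_nn}.
$$

Let $\tilde\Gamma_n$ be $1-g^*$ on samples in $B_n\cap\mathcal T_n$, and $\Gamma_n$ elsewhere. Its error on $Z_1^n$ equals $1-L^*$ with probability at least $\delta-o(1)$.

If $W_1^n$ has a $(\delta,r)$-perturbation in $B_n$, then $(W_{\bar\sigma(t)})_{t\le n}\in B_n^\delta$ for some $\bar\sigma$. This has probability at most $(2r+2)^ne^{-c_nn}$, which is summable in $n$. By the Borel–Cantelli lemma the modification is invisible. ∎

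*Proof of Theorem 3.* (a) Let $f_t$ be the conditional density of $Z_t$ given its past, and let $E_n$ be the set of examples misclassified by $\Gamma_n(Z_1^n,\cdot)$. By Theorems 1 and 2(a), $\mathbf E\,P(E_n)\to0$. For every $M$,
$$
\mathbf P(Z_{n+1}\in E_n)=\mathbf E\int_{E_n}f_{n+1}\,dP\le M\,\mathbf E\,P(E_n)+\mathbf E\int f_0\mathbf 1_{f_0>M}\,dP .
$$
Let $n\to\infty$ and then $M\to\infty$.

(b) Let $\nu$ be the joint distribution of $(Z_t)_{t<0}$ and $Z_0$, and let $\nu'$ be the product of their distributions. Since $Z$ is not dominated, some set $E$ has $\nu'(E)=0$ and $\nu(E)=c>0$. Choose sets $E_n$, depending on the coordinates $-n,\dots,0$, with $(\nu+\nu')(E\triangle E_n)\to0$.

Let $E_n(\mathbf z)\subset\mathbf Z$ be the section of $E_n$ at $\mathbf z\in\mathbf Z^n$, and put $\varepsilon_n=\sqrt{\nu'(E_n)}+1/n$. By Markov's inequality, $P(E_n(Z_1^n))\le\varepsilon_n$ with probability at least $1-\varepsilon_n$.

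Modify $\Gamma_n(\mathbf z,x)$ to be $1-\eta(x)$ whenever $\mathbf z\in\mathcal T_n$, $P(E_n(\mathbf z))\le\varepsilon_n$ and $(x,\eta(x))\in E_n(\mathbf z)$. On every sample the error under $P$ changes by at most $\varepsilon_n$, so the modification is invisible. By stationarity it errs on $Z_{n+1}$ with probability at least $c-o(1)$. ∎

## Appendix B: proofs for Section 3

*Proof of Theorem 4.* (a) A rearrangement of the examples rearranges the objects. Conversely, let $\varepsilon<1/2$, and couple a vector $V_1^n$ of objects with $X_1^n$ so that they differ in at most $\varepsilon n$ places on average. Give $V_t$ the label $Y_t$ if $V_t=X_t$ and $P(Y_t\mid X_t)\ge\varepsilon$, and the label $g^*(V_t)$ otherwise.

The labelled vector differs from $Z_1^n$ in at most $2\varepsilon n$ places on average. Each of its labels has conditional $P$-probability at least $\varepsilon$. By the chain rule, the labels add at most $n\log(1/\varepsilon)$ to the relative entropy. So condition (ii) passes from the objects to the examples.

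(b) Under (1), $(Z_0,Z_1)=(W_i,W_j)$ for some $i\ne j$. So this pair almost surely avoids any given $P^2$-null set, and a transition density exists. By the Markov property the chain is dominated. The converse is part of Theorem 1.

(c) The density of $P$ is $\bar q=\mathbf E\,q(\cdot\mid S_0)$. Almost surely, $q(\cdot\mid S_0)$ vanishes almost everywhere on $\{\bar q=0\}$. So $Z_0$ has a density with respect to $P$ given $(S_t)$ and $(Z_t)_{t<0}$, and hence given $(Z_t)_{t<0}$ alone.

(d) We may assume $P=N(0,1)$. Densities and integrals in the frequency are taken with respect to normalised Lebesgue measure. By the Kolmogorov–Szegő formula [8], the conditional variance of $Z_0$ given its past is $\exp\int\log\varphi$. This proves the assertion about domination.

Let $\Sigma$ be the covariance matrix of $Z_1^n$, with eigenvalues $\beta_1,\dots,\beta_n$. The same formula, applied after adding white noise of variance $s>0$, gives $\frac1n\sum_i\log(\beta_i+s)\to\int\log(\varphi+s)$. These functions of $s$ are concave and differentiable, so their derivatives converge:
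$$
\frac1n\sum_{i=1}^n\frac s{\beta_i+s}\to\int\frac s{\varphi+s}. \tag{4}
$$

*Sufficiency.* Let $\varphi>0$ almost everywhere. Choose $s<1$ so that the limit in (4) is below $\varepsilon$. For the principal submatrices $\Sigma_S$, $S\subset[n]$, we have
$$
\prod_i(\beta_i+s)=\sum_Ss^{n-|S|}\det\Sigma_S .
$$
Draw $S$, independently of $Z$, with probability proportional to its term in this sum. Differentiating the identity in $s$ gives $\mathbf E(n-|S|)=\sum_is/(\beta_i+s)$, which is at most $\varepsilon n$ for large $n$.

Let $V=Z$ on $S$, and fill the other places with independent standard normal variables. By convexity, and then by the definition of the entropy $H(S)$,
$$
2D(V_1^n)\le-\mathbf E\log\det\Sigma_S=H(S)+\mathbf E(n-|S|)\log s-\sum_i\log(\beta_i+s)\le n\log\frac2s .
$$
So $R(\varepsilon)<\infty$.

*Necessity.* Let $\{\varphi=0\}$ have measure $m>0$, and fix $s\in(0,1)$. Apply (4) with $s^2m/4$ in place of $s$. The limit is at least $m$, and the eigenvalues above $s^2$ contribute at most $m/4$. So for large $n$ their eigenvectors span a subspace $M$ of dimension at most $(1-m/2)n$. Also $\mathbf E\,\mathrm{dist}(Z_1^n,M)^2\le s^2n$.

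Let $B$ be the set of vectors within Euclidean distance $2s\sqrt n$ of $M+\mathbb R^E$ for some $E\subset[n]$ with $|E|\le mn/4$. If $d_n(Z,V)\le m/16$, two applications of Markov's inequality give $\mathbf P(V_1^n\in B)\ge1/2$.

Each of these subspaces has codimension $k\ge mn/4$, and
$$
\mathbf P(\chi^2_k\le4s^2n)\le e^{2n}\,\mathbf Ee^{-\chi_k^2/(2s^2)}\le e^{2n}s^k .
$$
Hence $P^n(B)\le(2e^2)^ns^{mn/4}$. Since $D(V_1^n)\ge\frac12\log(1/P^n(B))-\log2$, we obtain $R(m/16)\ge\frac m8\log(1/s)-2$. Letting $s\to0$ gives $R(m/16)=\infty$. ∎

## Appendix C: proofs for Section 4

*Proof of Theorem 5.* The error is never below $L^*$. It therefore suffices to find, for each $\varepsilon>0$, a $\delta>0$ such that almost surely
$$
\limsup_n\sup_{\mathbf z'}\mathrm{err}_n(\Gamma,P,\mathbf z')\le L^*+\varepsilon,
$$
where $\mathbf z'$ is obtained from $W_1^n$ by replacing at most $\delta n$ examples and permuting. The last assertion of the theorem then follows from Theorem 2(a).

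Let $\mu$ be the distribution of the objects, and let $m(x)=\mathbf E(2Y-1\mid X=x)$. A rule that follows the sign of a function $a$ has error at most $L^*+\int|a-m|\,d\mu$.

*Partitioning.* The rule follows the sign of
$$
a_n(x)=\frac1{n\mu(A(x))}\sum_{i:\,x_i\in A(x)}(2y_i-1),
$$
where $A(x)$ is the cell of $x$. For i.i.d. data, $\int|a_n-m|\,d\mu\to0$ almost surely [5, proof of Theorem 9.4]. Each replacement changes $a_n$ by at most $2/n$ in $L^1(\mu)$. So $\delta=\varepsilon/2$ suffices.

*Nearest neighbours.* Write $k=k_n$, and let $a_n(x)$ be the average of $2y_i-1$ over the $k$ neighbours of $x$. Again $\int|a_n-m|\,d\mu\to0$ almost surely for i.i.d. data [5, proof of Theorem 11.1].

Let $B_x$ be the smallest closed ball around $x$ of measure $4k/n$. Call $x$ bad if $B_x$ contains fewer than $2k$ objects of the i.i.d. sample. By the Chernoff bound the bad set has expected measure at most $e^{-k/2}$. This is summable in $n$, so its measure tends to zero almost surely.

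Let $N(x)$ count the removed and the added objects in $B_x$. If $x$ is not bad and $N(x)\le k$, the neighbours of $x$ in both samples lie in $B_x$. Each removal or addition there exchanges at most one neighbour, so $a_n(x)$ changes by at most $2N(x)/k$. This bound is trivial when $N(x)>k$. For almost every $x$, the original objects are at distinct distances from $x$, so tie-breaking does not affect the bound.

By [5, Lemma 11.1], $\mu\{x:x'\in B_x\}\le4\gamma_dk/n$ for every $x'$, where $\gamma_d$ depends only on $d$. Thus $\int N\,d\mu\le8\gamma_d\delta k$, and $a_n$ changes in $L^1(\mu)$ by at most $16\gamma_d\delta+o(1)$.

*Empirical risk minimisation.* Let $u_n$ be the largest difference between empirical and true error over $\mathcal C_n$ on the i.i.d. sample. If $v_n\ge1$ bounds the VC dimension, then $\mathbf Eu_n\le C\sqrt{v_n/n}$ [6, Chapters 3–4]. By the bounded differences inequality, $u_n\to0$ almost surely. The replacements change each empirical error by at most $\delta$. So the error of any minimiser on $\mathbf z'$ exceeds the smallest error in $\mathcal C_n$ by at most $2u_n+2\delta$.

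*Support vector machines.* The rule follows the sign of the function $f$ in the kernel's Hilbert space that minimises
$$
\lambda_n\|f\|^2+\frac1n\sum_i\big(1-(2y_i-1)f(x_i)\big)_+ .
$$
Comparison with $f=0$ gives $\|f\|\le\lambda_n^{-1/2}$ on every sample. Let $\bar f$ be $f$ clipped to $[-1,1]$. Clipping does not increase the hinge loss, and bounds it by 2.

Let $u_n$ be the largest difference between the empirical and the true hinge risk of $\bar f$ over this ball, on the i.i.d. sample. Symmetrisation and contraction give $\mathbf Eu_n=O((n\lambda_n)^{-1/2})$. By bounded differences, $u_n\to0$ almost surely.

By universality, fix $f_0$ in the Hilbert space whose hinge risk is within $\varepsilon/2$ of the infimum over all measurable functions. For the minimiser $f$ on $\mathbf z'$, comparison with $f_0$ shows that the hinge risk of $\bar f$ is at most the empirical hinge risk of $f_0$ on $W_1^n$ plus
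$$
\lambda_n\|f_0\|^2+u_n+(3+\|f_0\|_\infty)\delta .
$$
That empirical risk converges almost surely to the hinge risk of $f_0$. By Zhang's inequality [22, Theorem 2.31], the excess classification error is at most the excess hinge risk. So $\delta=\varepsilon/(6+2\|f_0\|_\infty)$ suffices. ∎

## References

[1] T. Adams, A. Nobel. Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38, 2010.

[2] D. de Bernardini, C. Gallesco, S. Popov. On uniform closeness of local times of Markov chains and i.i.d. sequences. arXiv:1610.02532.

[3] S. Dasgupta, G. So. Online consistency of the nearest neighbor rule. *NeurIPS*, 2024.

[4] J.-D. Deuschel, D. Stroock. *Large Deviations*. Academic Press, 1989.

[5] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[6] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

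[7] H. Dye. On groups of measure preserving transformations II. *Amer. J. Math.* 85, 1963.

[8] U. Grenander, G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[9] L. Györfi. Strong consistent density estimate from ergodic sample. *J. Multivariate Anal.* 11, 1981.

[10] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

[11] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] S. Hanneke. Universally consistent online learning with arbitrarily dependent responses. arXiv:2203.06046.

[13] G. Last, P. Mörters, H. Thorisson. Unbiased shifts of Brownian motion. *Ann. Probab.* 42, 2014.

[14] T. Liggett. Tagged particle distributions or how to choose a head at random. In *In and Out of Equilibrium*, Birkhäuser, 2002.

[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

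[16] L. Meshalkin. A case of isomorphism of Bernoulli schemes. *Dokl. Akad. Nauk SSSR* 128, 1959.

[17] P.-A. Meyer. Démonstration simplifiée d'un théorème de Knight. *Séminaire de Probabilités V*, 1971.

[18] A. Nobel. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* 27, 1999.

[19] S. Popov, A. Teixeira. Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17, 2015.

[20] D. Ryabko. Pattern recognition for conditionally independent data. *J. Mach. Learn. Res.* 7, 2006.

[21] P. Shields. *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society, 1996.

[22] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

[23] I. Steinwart, D. Hush, C. Scovel. Learning from dependent observations. *J. Multivariate Anal.* 100, 2009.

[24] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

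[25] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.
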